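# EXACT AUTOREGRESSIVE IMPUTATION VIA LOGARITHMICALLY MANY MODEL CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior sampling via autoregressive generation (PS-AR) explores by imputing up to $T$ missing rewards for each action, at one model call per reward. We ask how many of these calls are needed. For binary rewards, we show that every exchangeable sequence model with full support can be rolled out *exactly* with $O(\log T)$ calls in expectation. Each call only compares one next-reward probability with a threshold, and the number of comparisons is optimal. Reading the probabilities to very high precision saves at most a factor $\log\log T$, while access to sampled rewards alone requires $\Omega(T)$ calls. Pretrained models are rarely exchangeable, so we also treat arbitrary models. A modification that needs no training raises the pretraining loss by at most $1/T$ and makes the imputed mean exactly sampleable in $O(\log^2T)$ calls. The regret guarantee of PS-AR is therefore available with exponentially fewer calls per decision.

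## 1 INTRODUCTION

A sequence model trained on past user responses can drive exploration without an explicit posterior. PS-AR (Anonymous; see also Cai et al., 2024) does this for news recommendation. Before each recommendation, it generates the responses of all users who have not seen each article, then selects the article with the best completed record. With $T$ users, one decision takes up to $T$ model calls per article.

The usual remedy is to stop generating early, which changes the algorithm. Valdettaro et al. (2027) show that rollouts of a fixed length can incur linear regret. With $K$ articles, their bound matches that of Thompson sampling only at lengths of order $T/K$.

We keep the rollout at full length and ask whether the model must be consulted along all of it. The prior implicit in the model is unknown and may have structure at every scale. Even so, an exact sample needs only a constant expected number of calls each time the sequence doubles. Our contributions are as follows.

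1. **Algorithm.** We sample the entire continuation of an exchangeable binary model with $O(\log T)$ expected calls and no error (Section 3). Finite exchangeability suffices, so no latent variable need exist.
2. **Regret.** For any pretrained model, we retain the regret bound of PS-AR, including its dependence on the pretraining loss, with $O(\log^2T)$ calls per article (Section 4).
3. **Optimality.** We prove lower bounds for three forms of access to the model. Two are tight, and the third is tight up to $\log\log T$ (Section 5).

## 2 PROBLEM FORMULATION

**Decision-Making Problem.** There are $K$ articles and $T\ge2$ users. Each article independently has text $Z$ and potential rewards $R_{1:T}\in\{0,1\}^T$ drawn from $p^*$. The rewards are exchangeable given $Z$. The regret $\Delta$ is the expected gap between the best article's average potential reward and the average reward collected. PS-AR lists an article's observed rewards first, generates the rest from a model $p$, and ranks articles by $S_T$, where $S_t=R_1+\dots+R_t$. The pretraining loss is
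$$\ell(p)=-\mathbb E_{p^*}\sum_{t=1}^T\log p(R_t\mid Z,R_{1:t-1}).$$

**Access to the Model.** We suppress $Z$ and write $p(x)$ for the probability that the string $x$ is followed by a one. A *forward pass* returns $p(x)$ for any chosen $x$ of length less than $T$. A *comparison* returns one bit: whether $p(x)\le u$, or if preferred whether $p(x)\ge u$, for a chosen threshold $u$. Ordinary generation makes one comparison per reward, with $u$ uniform. For an exchangeable model, $p(x)$ depends only on the length $t$ and the number of ones $s$, and we write $p(t,s)$.

**Epochs.** Both of our samplers divide the sequence in the same way. An epoch starting at length $n$ has size
$$m=\min\{n,\lfloor (T-n)/2\rfloor\}.\tag{1}$$
If $m=0$, which happens only for the first and last reward, the epoch is a single reward. There are $O(\log T)$ epochs.

## 3 EXACT IMPUTATION VIA CERTIFIED DRAFTS

### 3.1 Key Insights: What One Prediction Reveals About Others

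We draft a block of i.i.d. rewards at the recent click rate $q$ and correct it by rejection sampling. Computing the likelihood ratio would take one call per drafted reward. Two observations avoid this.

**(1) Two comparisons certify a whole region of future prompts.** We add some clicks to the current count, then remove some, and check that both predictions stay near $q$. A martingale argument then shows that there *exist* two future paths, one above the draft and one below, along which the predictions stay near $q$. Monotonicity controls every prompt between them. The sampler never needs to find these paths.

**(2) Averaging over orderings cancels most of the likelihood ratio.** For $q$ near $1/2$, the log likelihood ratio of $m$ drafted rewards has $m$ terms of size $m^{-1/2}$. By exchangeability, it can be evaluated along any path of counts with the same endpoints. Averaging over a wide band of paths cancels the first-order terms, and the absolute values of the remaining terms sum to $O(1)$. An exact acceptance test then inspects only $O(1)$ of them on average.

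### 3.2 Our Algorithm

At the start of an epoch, we condition on the first $n-m$ rewards and relabel the next $3m$ as $R_{1:3m}$. These are exchangeable. The first $m$ are known, and the task is to generate the second $m$.

**Algorithm 1** One epoch of exact imputation

```
1: If S_m > m/2, exchange the symbols 0 and 1 for this epoch
2: A ← S_m;  q ← A/m
3: J ← largest power of two at most √A/8   (J ← 0 if A < 64)
4: while fewer than 2m rewards are known and J ≥ 16 do
5:     (t, s) ← current length and number of ones
6:     if p(t, s+8J) ≤ q + q/J and p(t, s−8J) ≥ q − q/J then
7:         append an accepted block of Bernoulli(q) drafts (Lemma 3)
8:     else J ← J/2
9: Generate any remaining rewards by thinning (Appendix A.4)
```

**Theorem 1.** *Let $p$ be an exchangeable distribution on $\{0,1\}^T$ with full support. Given any observed prefix, the remaining rewards can be sampled exactly from their conditional law with at most $C\log T$ comparisons in expectation. The constant $C$ is universal.*

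The proof is in Appendix A. For such a model, PS-AR can use this sampler without any change in the law of its actions.

## 4 REGRET BOUND

A pretrained model $p_\theta$ need not be exchangeable, and it may behave arbitrarily on unlikely prompts. The next result makes no assumption on it.

**Proposition 1.** *For any $p_\theta$, there is a policy that makes $O(K\log^2T)$ expected comparisons per decision and, for every exchangeable $p^*$, satisfies*
$$\Delta\le\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac K2\Big\{\ell(p_\theta)-\ell(p^*)+\frac1T\Big\}}.$$

The policy is PS-AR applied to a modified model. Fix $\delta\in(0,1]$ and put $\Lambda=\log(2T^2/\delta)$. In an epoch with $m<2\Lambda$, let $I=[0,1]$. Otherwise let
$$A=S_n-S_{n-m},\qquad q=\frac{A+\Lambda}{m+2\Lambda},\qquad \rho=8\sqrt{\frac{\Lambda q(1-q)}m},\qquad I=[q-\rho,q+\rho].$$
For a prefix $x$ whose next reward belongs to this epoch, define
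$$\tilde p(x)=\mathbb E_\sigma\big[\operatorname{clip}_I\big(p_\theta(\sigma x)\big)\big],\tag{2}$$
where $\sigma$ is a uniform permutation and $\operatorname{clip}_I$ is projection onto $I$. This expectation is never computed.

**Theorem 2.** *For any $p_\theta$, the model $\tilde p$ has the following properties.*

*(a) For every exchangeable $p^*$, $\ell(\tilde p)\le\ell(p_\theta)+\delta$.*

*(b) From any prefix, the total $S_T$ of a rollout of $\tilde p$ can be sampled exactly with $O(\log T\cdot\log(T/\delta))$ expected comparisons to $p_\theta$.*

The proof is in Appendix B. Proposition 1 of Anonymous states that PS-AR with any model $p$ has regret at most $\sqrt{K\log K/(2T)}+\sqrt{K\{\ell(p)-\ell(p^*)\}/2}$. Applying it to $\tilde p$ with $\delta=1/T$ gives our Proposition 1.

## 5 LOWER BOUNDS

The following bounds hold even for crude approximation of the total reward.

**Theorem 3.** *Suppose that, for every model in a class, a sampler starting from the empty prefix outputs $S_T$ within total variation $1/4$, using at most $Q$ calls in expectation.*

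*(a) If calls are comparisons and the class contains the nondegenerate i.i.d. models, then $Q=\Omega(\log T)$.*

*(b) For the same class, if a call returns only a sampled next reward, then $Q=\Omega(T)$.*

*(c) Suppose calls are forward passes, and the class contains every model whose predictions are uniformly within $e^{-(\log T)^2}$ of those of a full-support Bernoulli mixture. Then $Q=\Omega(\log T/\log\log T)$.*

The proof is in Appendix C. Theorem 1 matches (a), and ordinary generation matches (b). Algorithm 1 also handles the class in (c) with $O(\log T)$ calls (Appendix A.4). In particular, exposing a model's probabilities makes imputation exponentially cheaper than exposing only its samples.

## 6 RELATED WORK

**Posterior Sampling by Generation.** Predictive resampling (Fong et al., 2023), PS-AR and its contextual extension (Zhang et al., 2025) generate one outcome per call. For a correctly specified model, Valdettaro et al. (2027) bound the additional per-user regret of length-$\tau$ rollouts by $\sqrt{\log K/(2\tau)}$. Our samplers have no truncation term.

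**Fast Sampling from Sequence and Diffusion Models.** Speculative decoding (Leviathan et al., 2023) evaluates the model at every drafted position. Anari et al. (2025) sample general any-order models in $\tilde O(\sqrt T)$ parallel rounds, with $\tilde O(T)$ calls in total. Unmasking schedules adapted to dual total correlation (Chen et al., 2025; Zhao and Cai, 2026) reach KL error $\delta$ on Bernoulli mixtures in $\operatorname{polylog}(T)/\delta$ calls. This gives no saving at $\delta=1/T$.

The closest high-accuracy result is that of Chen et al. (2026). They sample Gaussian diffusion models to error $\delta$ with $O(\log^3(1/\delta))$ score calls, for fixed dimension and second moment. Theorem 1 concerns a different oracle, has zero error, and attains the optimal number of comparisons. Xun and Price (2026) prove lower bounds for approximate score oracles in high dimension, whereas Theorem 3(c) uses a one-dimensional latent.

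**Exact Simulation.** Accepting a path after inspecting a random sparse set of points is the method of Beskos and Roberts (2005), which Chen and Huang (2013) localize using exit times. These methods are given bounds on the drift. Our main work is to certify such bounds for a black-box model.

Lemma 5 is a lattice adaptation of known ideas: parametrix expansions (Bally and Kohatsu-Higa, 2015) and Bernoulli factories for exact simulation (Blanchet and Zhang, 2020). See Blanchet et al. (2026) for recent exact diffusion samplers, and arXiv:2612.27482 for a rejection sampler based on a truncated endpoint expansion.

## 7 DISCUSSION

The length of an imagined future and the number of model calls needed to produce it can differ exponentially. If the model is exchangeable, the saving leaves its output unchanged. If only the data are exchangeable, it costs an arbitrarily small amount of prediction loss.

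**Limitations.** Rewards are binary, the constants are large, and we report no experiments. We count model calls and not auxiliary arithmetic. This measure suits networks that read summary statistics, but a transformer would have to encode each new prompt. Our bounds are per draw. An exactly exchangeable model reused for very many draws could instead be tabulated with $T$ forward passes. We do not know whether the factor $\log\log T$ in Theorem 3(c), or the second logarithm in Theorem 2(b), can be removed.

## REFERENCES

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Informed exploration via generative modeling. Manuscript under review.

V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Annals of Applied Probability*, 2015.

A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

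J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

J. Blanchet and F. Zhang. Exact simulation for multivariate Itô diffusions. *Advances in Applied Probability*, 2020.

T. Cai, H. Namkoong, D. Russo, and K. W. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

N. Chen and Z. Huang. Localization and exact simulation of Brownian motion-driven stochastic differential equations. *Mathematics of Operations Research*, 2013.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.

E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. *JRSS B*, 2023.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

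Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

F. Valdettaro, I. S. Jayasekera, K. W. Zhang, A. A. Faisal, and Y. Li. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909, 2027.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

K. W. Zhang, T. Cai, H. Namkoong, and D. Russo. Contextual Thompson sampling via generation of missing data. arXiv:2502.07064, 2025.

Y. Zhao and C. Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.

## A PROOF OF THEOREM 1

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal, and $\mathrm{kl}$ denotes the Bernoulli relative entropy.

Conditioning on the observed prefix preserves exchangeability and full support. We may therefore assume the prefix is empty and let $T$ count the missing rewards. It suffices to show that Algorithm 1 is exact and has expected cost $O(1)$ when its first $m$ rewards are drawn from the model.

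By symmetry, we only bound the cost on the event $A=S_m\le m/2$. For the analysis, extend the generated rewards to length $3m$ under the model, and set $A'=S_{3m}-S_{2m}$.

### A.1 Consequences of Exchangeability

**Lemma 1.** *Let $A,A'$ count the ones in two disjoint sets of $m$ positions of an exchangeable sequence, and let $A_*=\min\{A,m-A\}$. For $y>0$, with probability at least $1-2e^{-y}$,*
$$|A'-A|\le2y+2\sqrt{yA_*}.$$

*Proof.* Pair the positions of the two sets. Given the number $N$ of discordant pairs, $A'-A$ is a sum of $N$ independent fair signs. Also $N\le2A_*+|A'-A|$. Hoeffding's inequality gives $(A'-A)^2\le2yN$ with the stated probability. Solving the quadratic gives the claim. ∎

Let $g(t,s)=\mathbb E[S_{3m}\mid S_t=s]=s+(3m-t)p(t,s)$. Given $S_t=s$ and $S_{3m}$, the next reward has mean $(S_{3m}-s)/(3m-t)$. Given $S_t=s$, it is therefore nonnegatively correlated with $S_{3m}$, so
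$$g(t+1,s)\le g(t,s)\le g(t+1,s+1).\tag{3}$$
In particular,
$$p(t,s)\le p(t,s')+(s'-s)/m\qquad(s\le s',\ t\le2m).\tag{4}$$

For $t\le2m$, the process $p(t,S_t)=\mathbb E[A'/m\mid R_{1:t}]$ is a martingale. Given $S_t=s$ with $t<2m$, any two distinct future rewards have covariance
$$p(t,s)\{1-p(t,s)\}\{p(t+1,s+1)-p(t+1,s)\}.$$
Hence
$$\operatorname{Var}(A'/m\mid S_t=s)\le p(t,s)\Big(\frac1m+\big[p(t+1,s+1)-p(t+1,s)\big]_+\Big).\tag{5}$$

### A.2 Certifying and Sampling a Block

Let $(t_0,s_0)$ be the current state, and let $16\le J\le\sqrt A/8$. Then $1/m\le q/(64J^2)$. The states tested in line 6 exist, because the prefix contains at least $A$ ones and at least $A$ zeros. Put
$$h=\lfloor J^2/(4q)\rfloor,\qquad t^+=\min\{2m,t_0+h\},\qquad c_t=s_0+q(t-t_0).$$

**Lemma 2.** *Suppose the test in line 6 passes. If $t_0-1\le t<t^+$ and $s$ is an integer with $|s-c_t|\le3J$, then $0\le s\le t$ and $|p(t,s)-q|\le8q/J$.*

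*Proof.* By (4), for $|s-s_0|\le8J$,
$$|p(t_0,s)-q|\le q/J+16J/m\le2q/J.\tag{6}$$
Among the $2J$ integers $a\in[s_0+6J,s_0+8J)$, one therefore satisfies $p(t_0,a+1)-p(t_0,a)\le2q/J^2$.

Run the model from $(t_0-1,a)$ to time $t^+-1$, which takes at most $h$ steps. Its first prediction is a convex combination of $p(t_0,a)$ and $p(t_0,a+1)$, so it is within $2q/J$ of $q$. By (5), the martingale of predictions has variance at most $2q(1/m+2q/J^2)\le6q^2/J^2$. By Kolmogorov's maximal inequality, all predictions are within $7q/J$ of $q$, except with probability $6/25$.

Next consider the martingale $\sum_t\{R_{t+1}-p(t,S_t)\}$, stopped when a prediction first exceeds $2q$. Its variance is at most $2qh\le J^2/2$. It stays in $[-J,J]$ except with probability $1/2$.

Since $6/25+1/2<1$, some path has both properties. Along this path,
$$|S_t-a-q(t-t_0+1)|\le J+7qh/J\le3J.$$
Hence $3J\le S_t-c_t\le11J$ at all times considered. The same argument with $a\in[s_0-8J,s_0-6J)$ gives a path with $-11J\le S_t-c_t\le-3J$.

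Every state in the lemma lies between these two paths. By (4), its prediction is within $7q/J+14J/m\le8q/J$ of $q$. ∎

**Lemma 3.** *Suppose the test passes. Let $t_1$ be the first time $t>t_0$ at which $t=t^+$ or $|S_t-c_t|\ge J$. The model's rewards up to $t_1$ can be sampled exactly with $O(1)$ expected comparisons. Moreover, $t_1=t^+$ with probability at least $c$.*

*Proof.* Draft i.i.d. Bernoulli($q$) rewards until $t_1$, and let $L$ be their likelihood ratio under the model. Let $P(t,s)$ be the model probability of one string of length $t$ with $s$ ones, and set
$$\phi(t,s)=\log\frac{P(t,s)}{q^s(1-q)^{t-s}}.$$
Then $\log L=\phi(t_1,S_{t_1})-\phi(t_0,s_0)$. At a state with prediction $r$, a one increases $\phi$ by $\alpha(r)=\log(r/q)$, and a zero increases it by $\beta(r)=\log\frac{1-r}{1-q}$. Since $q\le1/2$ and $J\ge16$, uniformly over $|r-q|\le8q/J$,
$$\alpha=O(1/J),\qquad\beta=O(q/J),\qquad q\alpha+(1-q)\beta=-\mathrm{kl}(q\|r)=O(q/J^2).\tag{7}$$

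*Averaging over paths.* Define $\bar\phi(t)=J^{-1}\int_{c_t}^{c_t+J}\phi(t,\lfloor y\rfloor)\,dy$, and write
$$\log L=\{\phi(t_1,S_{t_1})-\bar\phi(t_1)\}+\sum_{t=t_0}^{t_1-1}\{\bar\phi(t+1)-\bar\phi(t)\}+\{\bar\phi(t_0)-\phi(t_0,s_0)\}.$$
Each outer bracket is a combination, with coefficients in $[-1,1]$, of at most $2J+2$ differences
$$\phi(t,s+1)-\phi(t,s)=(\alpha-\beta)\big(p(t-1,s)\big).$$
Each such difference is $O(1/J)$. For the middle terms,
$$\bar\phi(t+1)-\bar\phi(t)=\frac1J\int_{c_t}^{c_t+J}\{\phi(t+1,\lfloor y+q\rfloor)-\phi(t,\lfloor y\rfloor)\}\,dy.$$
On a cell $[s,s+1)$, the integrand equals $\alpha(p(t,s))$ on a portion of length $q$ and $\beta(p(t,s))$ on the rest. By (7), each of the at most $J$ full cells contributes $O(q/J^3)$. Each of the at most two partial cells contributes $O(q/J^2)$.

All predictions used here are at states within $J+2$ of the line $c_t$, so Lemma 2 applies to them. We have obtained a representation
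$$\log L=\sum_if_i(p(y_i)),$$
where the states $y_i$ are known and each $f_i$ is a known linear combination of $\alpha$ and $\beta$. With $B_i=\sup_{|r-q|\le8q/J}|f_i(r)|$,
$$\sum_iB_i=O(1+hq/J^2)\le B$$
for a universal constant $B$.

*Acceptance.* Draw independent uniforms $U_i$. Accept the draft if $U_i\le\exp\{f_i(p(y_i))-B_i\}$ for all $i$ and a further coin of bias $\exp(\sum_iB_i-B)$ succeeds. The acceptance probability is $e^{-B}L$.

Test $i$ passes automatically if $U_i\le e^{-2B_i}$. Otherwise two comparisons decide it, because $f_i$ has at most two monotone pieces. One draft thus costs at most $4B$ comparisons in expectation.

The stopping time $t_1$ is bounded, so $\mathbb EL=1$ under the draft law. Repeating until acceptance takes $e^B$ drafts on average and yields exactly the model's law.

*Progress.* By Kolmogorov's inequality, a draft stops before $t^+$ with probability at most $qh/J^2\le1/4$. Since $L\ge e^{-B}$, the accepted block reaches $t^+$ with probability at least $\frac34e^{-B}$. ∎

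### A.3 The Test Rarely Fails

For $x\ge8$, let $F_x$ be the event that $A\le m/2$ and the test would fail at $(t,S_t)$ for some $m\le t<2m$ and some integer $16\le J\le\sqrt A/x$.

**Lemma 4.** $\mathbb P(F_x)\le Ce^{-cx}$.

*Proof.* Define
$$\zeta=\frac{|A'-A|}{\sqrt{A+1}},\qquad\lambda=\max_{m\le t\le2m}\frac{|m\,p(t,S_t)-A|}{\sqrt{A+1}}.$$
Lemma 1 gives $\mathbb Ee^{\zeta/8}\le C$. Since $m\,p(t,S_t)=\mathbb E[A'\mid R_{1:t}]$, Jensen's and Doob's inequalities give $\mathbb P(\lambda\ge y)\le Ce^{-y/8}$.

The test looks at states off the realized path, so we shift the path. On $F_x$ we have $\sqrt A\ge16x$ and $D:=\lfloor\sqrt A\rfloor\ge8J$. Suppose the upper comparison fails at time $t$. By (4) and $q/J\ge x\sqrt A/m$,
$$m\,p(t,S_t+D)-(A+D)\ge(x-2)\sqrt A.$$
Therefore the map on records
$$(A,\ R_{m+1:2m},\ A')\longmapsto(A+D,\ R_{m+1:2m},\ A'-D)$$
produces a record with $\lambda\ge x/2$. If the lower comparison fails, the same holds with $-D$ in place of $D$. Each of the two maps is at most two-to-one.

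Both maps preserve $S_{3m}$. By exchangeability, they multiply the probability of a record by
$$\binom m{A\pm D}\binom m{A'\mp D}\Big/\left\{\binom mA\binom m{A'}\right\}.\tag{8}$$
Suppose $\zeta\le z/2$, where $1\le z\le x$. Then (8) is a product of $D$ ratios $(m-j)/(j+1)$ and $D$ reciprocals of such ratios. In each, $j$ and $j+1$ are within $3z\sqrt A\le3A/16$ of $A$. Since $m-A\ge A$, the shifted record is valid, and each ratio equals $\frac{m-A}A\exp\{O(z/\sqrt A)\}$. Thus (8) is at least $e^{-C_1z}$ for a universal $C_1\ge1$. It follows that
$$\mathbb P(F_x)\le\mathbb P(\zeta>z/2)+4e^{C_1z}\,\mathbb P(\lambda\ge x/2).$$
Take $z=x/(32C_1)$ when this is at least one. Smaller $x$ are covered by increasing $C$. ∎

### A.4 Total Cost

**Blocks.** After $k$ halvings, $\sqrt A/2^{k+4}<J\le\sqrt A/2^{k+3}$. At most $\lceil m/h\rceil=O(4^k)$ blocks with this $J$ can reach their time limit. By Lemma 3, the expected cost at this $J$, given that it is reached, is $O(4^k)$. For $k\ge1$, it is reached only on $F_{2^{k+2}}$. By Lemma 4, the expected cost of the loop is $\sum_kO(4^ke^{-c2^k})=O(1)$.

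**Thinning.** Line 9 maintains a bound $\gamma$, initially $1$. On entry, and after each generated one while $t<2m$, it doubles $\gamma$ until a comparison confirms $g(t,S_t)\le\gamma$. By (3), zeros preserve this bound, so $p(t,S_t)\le\gamma/(m+1)$ throughout. For each reward, draw a uniform $U$. Output zero if $U>\gamma/m$, and otherwise compare $U$ with $p(t,S_t)$. This is exact.

Let $F$ be the event that $A\le m/2$ and thinning is used, and let $G=\max_{m\le t<2m}g(t,S_t)$. We always have $\gamma\le1+2G$, so the expected number of comparisons against a uniform is at most $\mathbb E[(1+2G)1_F]$. Every generated one requires such a comparison. Including the updates of $\gamma$, the expected cost is $O(\mathbb E[(1+G)1_F])$.

Define $\zeta'$ like $\zeta$, with $S_{2m}-S_m$ in place of $A'$. Then $S_{3m}\le4A+1+(\zeta+\zeta')^2$, so
$$G\le4A+1+\max_t\mathbb E[(\zeta+\zeta')^2\mid R_{1:t}].$$
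The last term has mean $O(1)$, by Lemma 1 and Doob's $L^2$ inequality. If $\sqrt A\ge16x$ with $x\ge8$, then $F$ requires a failed test at $J=16$, and hence implies $F_x$. Lemma 4 now gives $\mathbb E[A1_F]=O(1)$.

Each step of Algorithm 1 samples the model's conditional law up to a stopping time, so the concatenation is exact. Each epoch costs $O(1)$ in expectation. This proves Theorem 1. ∎

**Remark (inexact answers).** The deterministic comparisons have slack. Inequality (6) allows $2q/J$ where $5q/(4J)$ is available, Lemma 4 needs only $\lambda\ge x/2$, and thinning uses $\gamma/m$ where $\gamma/(m+1)$ is available. For large $T$, the proof is therefore unaffected if these comparisons use predictions with error at most $T^{-5}$.

The remaining comparisons implement polynomially many coins in expectation, each with a bias that is $\operatorname{poly}(T)$-Lipschitz in the prediction. Errors of size $e^{-(\log T)^2}$ change some coin with probability $o(1)$. By Markov's inequality, stopping after $C\log T$ comparisons gives total variation error below $1/4$ on the class of Theorem 3(c).

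## B PROOF OF THEOREM 2

### B.1 The Loss

Condition on $Z$. Let $\psi(a)=\min_{r\in I\cap[0,1]}\mathrm{kl}(a\|r)$. This function is convex and vanishes on $I$. The point $\operatorname{clip}_I(r)$ either lies between $r$ and $a$ or equals $\operatorname{clip}_I(a)$. Hence
$$\mathrm{kl}(a\|\operatorname{clip}_I(r))\le\mathrm{kl}(a\|r)+\psi(a).$$
By convexity of $\mathrm{kl}$,
$$\mathrm{kl}(p^*(x)\|\tilde p(x))\le\mathbb E_\sigma\,\mathrm{kl}(p^*(x)\|p_\theta(\sigma x))+\psi(p^*(x)).$$
Under $p^*$, permuting a prefix changes neither its law nor its true prediction. Taking expectations and summing over time gives
$$\ell(\tilde p)\le\ell(p_\theta)+\sum_{t<T}\mathbb E\,\psi(p^*(R_{1:t})).$$

Only epochs with $m\ge2\Lambda$ contribute. In such an epoch, let $A'=S_{n+2m}-S_{n+m}$. We have $|mq-A|\le\Lambda$ and $mq(1-q)\ge(A_*+\Lambda)/4$. By Lemma 1, except with probability $2e^{-\Lambda}$,
$$|A'-mq|\le3\Lambda+2\sqrt{\Lambda A_*}\le4\sqrt{\Lambda(A_*+\Lambda)}\le m\rho.$$
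On this event $\psi(A'/m)=0$. In all cases $\psi\le\log(1/\min\{q,1-q\})\le\log T$.

The interval $I$ is known at the start of the epoch, and $p^*(R_{1:t})=\mathbb E[A'/m\mid R_{1:t}]$ during it. By Jensen's inequality, each term of the sum is at most $2e^{-\Lambda}\log T\le\delta/T$. This proves (a).

### B.2 Sampling the Total

We use the following result of Huber (2016). Suppose a coin has unknown bias $a$, and $2a\le1-\varepsilon$ for a known $\varepsilon\in(0,1)$. Then a coin of bias exactly $2a$ can be generated with at most $19/\varepsilon$ expected flips.

**Lemma 5.** *Let $q\in(0,1)$, $v=q(1-q)$ and $\rho>0$. Consider a binary process with next-reward probabilities $r(t,S_t)$. Suppose that a probe at $(t,s)$ compares any chosen threshold with a fresh random variable in $[q-\rho,q+\rho]\cap[0,1]$ of mean $r(t,s)$. Then $S_h$ can be sampled exactly with $O(1+h\rho^2/v)$ expected probes.*

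*Proof.* Put $\eta=\rho/v$. If $\eta>1/14$, generate each reward using a uniform threshold, and probe only when it lies within $\rho$ of $q$. The expected cost is at most $2\rho h\le28h\rho^2/v$.

Otherwise, split time into $O(1+h\rho^2/v)$ pieces. It suffices to prove a bound of $O(1)$ when $\eta\le1/14$ and $\eta\sqrt{vh}\le1/14$.

*Expansion.* Let $\xi=(r-q)/\rho\in[-1,1]$. One probe with a uniform threshold in $[q-\rho,q+\rho]$ gives a random sign of mean $\xi(t,s)$. Below, expectations and norms over paths refer to i.i.d. Bernoulli($q$) rewards. The likelihood ratio of the endpoint is
$$L(s)=\mathbb E\Big[\prod_{t<h}(1+e_t)\,\Big|\,S_h=s\Big],\qquad e_t=\eta\,\xi(t,S_t)(R_{t+1}-q).$$
For $\mathcal T=\{t_1<\dots<t_k\}\subseteq\{0,\dots,h-1\}$, set $t_{k+1}=h$ and
$$w_{\mathcal T}=\prod_{i=1}^k\eta\Big(\frac{S_{t_{i+1}}-S_{t_i}}{t_{i+1}-t_i}-q\Big).$$
Expand the product defining $L$. In the term indexed by $\mathcal T$, condition on $S_{t_1},\dots,S_{t_{k+1}}$. This replaces each $R_{t_i+1}$ by the average of its segment, so
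$$L(s)=\mathbb E\Big[\sum_{\mathcal T}w_{\mathcal T}\prod_{t\in\mathcal T}\xi(t,S_t)\,\Big|\,S_h=s\Big].\tag{9}$$

Since $\mathbb E(S_j-jq)^4\le3j^2v^2+jv$,
$$\eta\sum_{j=1}^h\|S_j/j-q\|_4\le3\eta\sqrt{vh}+4\eta(vh)^{1/4}\le\tfrac12.$$
The segments are independent, and their lengths determine $\mathcal T$. Thus $\sum_{|\mathcal T|=k}\|w_{\mathcal T}\|_4\le2^{-k}$. Define the model-independent functions
$$W(s)=\mathbb E\Big[\sum_{\mathcal T}|w_{\mathcal T}|\,\Big|\,S_h=s\Big],\qquad W_1(s)=\mathbb E\Big[\sum_{\mathcal T}|\mathcal T|\,|w_{\mathcal T}|\,\Big|\,S_h=s\Big].$$
Then $W\ge1$, $\|W(S_h)\|_4\le2$ and $\|W_1(S_h)\|_4\le2$.

*A lower bound on $L$.* Condition on $S_h=s$ and put $u=|s-hq|$. The average of the last $j$ rewards has mean $s/h$ and variance at most $(v+u/h)/j$. Given the past, $R_{t+1}$ has mean equal to the average of the last $h-t$ rewards. Therefore
$$\Big|\mathbb E\Big[\sum_te_t\,\Big|\,S_h=s\Big]\Big|\le\eta u+2\eta\sqrt{hv+u}.$$
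Also $\sum_te_t^2\le\eta^2(hv+u)$. Using $\log(1+e)\ge e-e^2$ for $|e|\le1/2$ and Jensen's inequality,
$$\log L(s)\ge-\eta u-1-2\eta^2(hv+u)\ge-2-2\eta u.$$

*Rejection sampling.* Let $b$ be the Binomial($h,q$) mass function. Propose $s$ with probability proportional to $b(s)W(s)$, and accept it with probability $L(s)/W(s)$. The accepted value has the desired law $bL$.

To build the acceptance coin, draw a set $\mathcal T$ and a path ending at $s$, with probability proportional to $|w_{\mathcal T}|$ times the probability of the path. Let $Y$ be the sign of $w_{\mathcal T}$ times independent probe signs at $(t,S_t)$, $t\in\mathcal T$. By (9), $Y$ has mean $L(s)/W(s)$. One copy of $Y$ costs $W_1(s)/W(s)$ expected probes.

The required rejection probability is
$$2\,\mathbb P(Y=-1)=1-\frac{L(s)}{W(s)}\le1-\frac{e^{-2-2\eta u}}{W(s)}.$$
By Huber's result and Wald's identity, deciding a proposal $s$ costs at most $19e^{2+2\eta u}W_1(s)$ expected probes. The expected number of proposals equal to $s$ is $b(s)W(s)$. By Hölder's inequality, the total expected cost is at most
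$$19e^2\,\|W(S_h)\|_4\,\|W_1(S_h)\|_4\,\big\|e^{2\eta|S_h-hq|}\big\|_2.$$
This is $O(1)$, because $\mathbb Ee^{\pm4\eta(S_h-hq)}\le e^{16\eta^2vh}$. ∎

To prove (b), cut time at the end of the given prefix, at all epoch boundaries, and at the times $n-m$ used to define the intervals $I$. There are $O(\log T)$ cuts. Given the counts at earlier cuts, $\tilde p$ depends only on the current length and count until the next cut. It therefore suffices to sample the counts at the cuts.

By (2), a probe requires at most one comparison to $p_\theta$, on a uniformly random string with the given length and count. A segment in an epoch with $m\ge2\Lambda$ has $h\rho^2/v\le64\Lambda$, so it costs $O(\Lambda)$ by Lemma 5. Every other segment has $O(\Lambda)$ rewards and is generated directly. The total is $O(\Lambda\log T)$. ∎

## C PROOF OF THEOREM 3

We take $T$ sufficiently large.

**(a)** Choose $N=\Theta(\sqrt T)$ means in $[1/4,3/4]$, spaced $10/\sqrt T$ apart. By Chebyshev's inequality, the sampler's output identifies the true mean with probability at least $0.74$. Stopping it after $4Q$ comparisons leaves success probability at least $0.49$. For each value of its internal randomness, the stopped sampler has at most $2^{4Q}$ outputs. Hence $2^{4Q}\ge0.49N$.

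**(b)** As in (a), the transcripts under means $1/2$ and $1/2+10/\sqrt T$ are at total variation distance at least $0.48$. By the chain rule, their relative entropy is $O(Q/T)$. Pinsker's inequality gives $Q=\Omega(T)$.

**(c)** *A random prior.* Let $D=\lceil2(\log T)^2\rceil$ and $M=(D+1)^2$. Split an interval into $M$ equal parts. Consider the weight vectors whose piecewise uniform law has the same moments of degree $0,\dots,D$ as the uniform law. They form a polytope containing $(1/M,\dots,1/M)$, and each vertex has at most $D+1$ nonzero entries. So there is a random vertex $w$ with $\mathbb Ew_j=1/M$ for every $j$.

Split $[1/4,3/4]$ recursively into an $M$-ary tree. Let its depth $d$ be the largest at which the leaves have length at least $5/\sqrt T$, so $d=\Theta(\log T/\log\log T)$. At every internal node, divide its mass among its children using an independent copy of $w$. Spread the mass uniformly within each leaf. Let $\nu$ be the equal mixture of this tree measure and the uniform law on $[0,1]$, and let $p$ be the Bernoulli mixture with prior $\nu$. Then
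$$p(t,s)=\frac{\int\mu\,b_{t,s}(\mu)\,d\nu}{\int b_{t,s}(\mu)\,d\nu},\qquad b_{t,s}(\mu)=\binom ts\mu^s(1-\mu)^{t-s}.\tag{10}$$
The uniform component makes the denominator at least $1/(2t+2)$.

*A nearby model whose answers involve few nodes.* For $t\ge1$, let $\mathcal E(t,s)$ be the set of internal nodes that are longer than $1/(8\sqrt t)$ and come within $\sqrt{D/t}$ of $s/t$. Let $\mathcal E(0,0)$ be empty. Each such set contains the ancestors of its members and has size at most $H=d(16\sqrt D+2)$.

Define $p'(t,s)$ by (10), after resetting the weights at all nodes outside $\mathcal E(t,s)$ to uniform. On each maximal node outside $\mathcal E(t,s)$, this preserves the mass and the moments up to degree $D$. In particular, $p'(0,0)=p(0,0)$. For $t\ge1$, such a node is of one of three kinds.

- It is a leaf. Then nothing changes on it.
- It is farther than $\sqrt{D/t}$ from $s/t$. Then $b_{t,s}\le e^{-2D}$ on it, by Hoeffding's inequality.
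- Its length is at most $1/(8\sqrt t)$. On the complex disc of radius $1/(8\sqrt t)$ about its midpoint, $|z|\le1$ and
$$|b_{t,s}(z)|\le(|z|+|1-z|)^t\le\{1+5(\operatorname{Im}z)^2\}^t\le2.$$
By Cauchy's estimates, both integrands in (10) are within $2^{1-D}$ of polynomials of degree $D$ on the node.

Both integrals thus change by $O(2^{-D})$, and $|p'-p|=O(T2^{-D})\le e^{-(\log T)^2}$. So $p'$ belongs to the class.

*The sampler must find a heavy leaf.* Define the density of a node at depth $k$ as $M^k$ times its mass under the tree measure. Call a leaf heavy if its density is at least $(D+1)^d/100$. At most $(D+1)^d$ leaves have positive mass, so heavy leaves carry at least $0.99$ of the tree measure.

By Chebyshev's inequality, under $p$ the average $S_T/T$ is within one leaf length of a heavy leaf with probability at least $0.49$. The rollouts of $p$ and $p'$ differ by $o(1)$ in total variation. The sampler run on $p'$ and stopped after $10Q$ calls therefore outputs such a value with probability at least $0.13$.

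*Few calls cannot find one.* At each call $(t,s)$, reveal the weights of all nodes in $\mathcal E(t,s)$. These determine the answer, and the unrevealed weights remain independent with their original law. Let $\Psi$ be the largest density of a maximal unrevealed node, where leaves always count as unrevealed. Initially $\Psi=1$.

Every unrevealed node has conditional expected density at most $\Psi$. One call reveals at most $H$ nodes, and a child has at most $M$ times the density of its parent. Each call thus multiplies $\mathbb E\Psi$ by at most $1+MH$.

At most four leaves lie within one leaf length of the output. Markov's inequality gives
$$0.13\le\frac{400\,(1+MH)^{10Q}}{(D+1)^d}.$$
Since $\log(1+MH)=O(\log D)$, it follows that $Q=\Omega(d)=\Omega(\log T/\log\log T)$. ∎
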